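# Wasserstein convergence rates for empirical measures of stochastic reaction-diffusion equations with compound Poisson noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a dissipative cubic reaction-diffusion equation on an interval, driven in a fixed bounded direction $g$ of positive Sobolev regularity by a symmetric compound Poisson process with bounded jumps. Suppose that the jump law has dimension $\gamma$ and that enough Fourier coefficients of $g$ are not too small. Then the $L^p$-Wasserstein distance between the empirical measure on $[0,T]$ and the invariant measure is
$$\exp\Big\{-(2+o(1))\sqrt{\tfrac{\log T\,\log\log T}{p(1+\gamma)}}\Big\},$$
almost surely and in mean. If $g$ is a non-zero sine polynomial, the logarithm of the distance has the same order. The lower bounds hold for every noise amplitude when the jump law has a uniform component. They hold outside a set of amplitudes of Hausdorff dimension zero when the jump law is Ahlfors regular, for instance finitely supported.

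**Keywords** Stochastic reaction-diffusion equation; Poisson random measure; Empirical measure; Wasserstein distance; Quantization

**MR Subject Classification** 60H15, 60B10, 60G51

## 1 Introduction

For $p\ge1$, the $L^p$-Wasserstein distance between two probability measures on a separable metric space $(E,d)$ is
$$W_p(\nu,\mu)=\inf\big\{(\mathbb E\,d(Y,Z)^p)^{1/p}:\ Y\sim\nu,\ Z\sim\mu\big\}.$$
The invariant measure $\mu$ of an ergodic Markov process $X$ on $E$ is approximated by the empirical measure
$$L_T=\frac1T\int_0^T\delta_{X_s}\,ds .$$

Ma and Wang [13] proved transportation cost inequalities for dissipative reaction-diffusion equations on $E=L^2(0,1)$ with Lévy noise and a Lipschitz or cubic reaction term. Their inequality for the law of the path gives
$$\mathbb P\big(W_1(L_T,\mu)>\mathbb EW_1(L_T,\mu)+u\big)\le e^{-T\alpha(u)},\tag{1.1}$$
with $\alpha(u)$ of order $u^2$ for small $u$; see the corollary in their Section 2. The mean in (1.1) is not estimated there. How far, then, is $L_T$ from $\mu$?

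In finite dimensions such distances typically decay like a power of $T$. We refer to [2, 5] for independent samples and Markov chains, and to [14, 15] for recent results in continuous time. In infinite dimensions the decay is much slower; see [10] for independent samples. The closest result for SPDEs is due to F.-Y. Wang [17]. For symmetric semilinear equations with cylindrical Gaussian noise, he obtained upper and lower bounds that are different negative powers of $\log T$. His upper bound uses reversibility and a dimension-free Harnack inequality, and his lower bound uses the explicit density of $\mu$. These tools are not available for degenerate jump noise, and we know of no earlier determination of the rate in that case.

We treat the cubic equation of [13] with no Gaussian part and with additive noise $\kappa g\,dZ_t$. Here $\kappa>0$, $g$ is a fixed function, and $Z$ is a real symmetric compound Poisson process with bounded jumps, whose law has dimension $\gamma\in[0,1]$. Under conditions on $g$ which allow, for example, $g\equiv1$, Theorem 2.1 gives
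$$\log W_p(L_T,\mu)\sim-\frac{2}{\sqrt{p(1+\gamma)}}\sqrt{\log T\log\log T}.\tag{1.2}$$
The convergence is thus faster than every power of $\log T$ and slower than every power of $T$. In particular, the mean in (1.1) is far larger than the deviation scale $T^{-1/2}$. Theorem 3.1 shows that the order in (1.2) persists when only finitely many modes are forced, even a single one. In both theorems, if the jump law has no uniform component, the lower bound is proved for $\kappa$ outside a set of Hausdorff dimension zero.

The order $\sqrt{\log n\log\log n}$ is known from the quantization of the whole path of a compound Poisson process on a bounded interval; see Luschgy and Pagès [12] and Aurzada, Dereich, Scheutzow and Vormoor [1]. We borrow from these works the balance between the probability of many jumps and the precision available for each jump.

The difficulty here is that a single state depends on infinitely many jumps, seen through a nonlinear smoothing flow. We show that only the jumps in roughly the last $(\log T)^{-1/2}$ units of time matter. Conversely, in the setting of (1.2), nearly all the parameters of a burst of $k$ jumps in time of order $1/k$ can be read locally from the final state. The Jacobian that expresses this is exponentially small, so the cubic term cannot be treated as a small error. We bound the Jacobian from below by analytic continuation in $\kappa$.

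Section 2 contains the framework and the proof of (1.2). Section 3 deals with noise on finitely many modes.

## 2 Convergence rate for SPDE with jump noise on infinitely many modes

### 2.1 SPDE with compound Poisson noise and cubic reaction term

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathbb H=L^2(0,1)$, $B(z,\varepsilon)$ for its closed balls, and $\|\cdot\|_\infty$ for the norm of $L^\infty(0,1)$. The Dirichlet Laplacian satisfies $\Delta e_j=-\lambda_je_j$, where $e_j(\xi)=\sqrt2\sin(j\pi\xi)$ and $\lambda_j=\pi^2j^2$. Let $P_n$ be the projection onto the span of $e_1,\dots,e_n$, and let $\mathbb H_\theta=\{x:\sum_j\lambda_j^\theta\langle x,e_j\rangle^2<\infty\}$.

Let $N$ be a Poisson random measure on $\mathbb R\times[-1,1]$ with intensity $dt\,\vartheta(dv)$, and let $\widetilde N$ be its compensated version. For $\kappa>0$ we study
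$$dX_t=\Delta X_t\,dt+(C_1X_t-X_t^3)\,dt+\kappa\int_{[-1,1]}v\,g\,\widetilde N(dt,dv),\qquad X_0=x\in\mathbb H.\tag{2.1}$$
We use the following conditions.

**(H1)** $C_1<\lambda_1$, and $g\in L^\infty\cap\mathbb H_\theta$ for some $\theta\in(0,1]$. The measure $\vartheta$ is symmetric, has total mass $|\vartheta|\in(0,\infty)$, and has no atom at $0$.

**(H2)** One of the following holds.

- (a) $\vartheta$ dominates a positive multiple of Lebesgue measure on some interval. In this case we put $\gamma=1$.
- (b) $\vartheta$ is Ahlfors regular of dimension $\gamma\in[0,1]$, that is, $C^{-1}s^\gamma\le\vartheta([v-s,v+s])\le Cs^\gamma$ for $v\in\operatorname{supp}\vartheta$ and $0<s\le1$.

**(H3)** There are integers $j_1<j_2<\cdots$ such that $j_l=O(l)$, $\langle g,e_{j_l}\rangle\neq0$ and $\log|\langle g,e_{j_l}\rangle|=o(l\log l)$.

Case (b) with $\gamma=0$ means that $\vartheta$ has finite support. The functions $g\equiv1$ and $g=\sum_j2^{-j}e_j$ satisfy (H1) and (H3). The letters $C,c$ denote positive constants that may depend on the data of (2.1) and on $p$.

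Put $A=\Delta+C_1$, $S(t)=e^{tA}$ and $a_j=\lambda_j-C_1$, so that $a_j>0$ and $a_j\asymp j^2$. By symmetry the compensator in (2.1) vanishes. Hence $X$ follows the flow $\Phi_t$ of $u'=Au-u^3$ and jumps by $\kappa vg$ at each atom $(t,v)$ of $N$. We call any path of this form a *trajectory*, allowing jump times to coincide. We write $N(s,t]$ for its number of jumps in $(s,t]$.

The flow $\Phi_t$ is the gradient flow of a convex functional that is minimal at $0$. The energy estimate and [3, Théorème 3.2] give
$$\|\Phi_tx-\Phi_tx'\|\le e^{-a_1t}\|x-x'\|,\qquad\|\partial_t\Phi_tx\|\le\|x\|/t.\tag{2.2}$$
For every $b\ge0$, the functions $|C_1|^{1/2}+b$ and $|C_1|^{1/2}+b+(2t)^{-1/2}$ are supersolutions. By comparison, every trajectory satisfies
$$\|X_t\|_\infty\le C\big(1+\min\{\|X_s\|_\infty,(t-s)^{-1/2}\}+N(s,t]\big),\qquad s<t.\tag{2.3}$$
Together with (2.2) and $|\Phi_tx|\le S(t)|x|$, this gives
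$$\sup_{x\in\mathbb H}\|\Phi_tx\|_\infty\le Ce^{-a_1t},\qquad t\ge1.\tag{2.4}$$
By (2.2) and (2.3), solutions started at time $-s$ converge as $s\to\infty$ to a stationary solution $X^*$. Its marginal law $\mu$ is the unique invariant measure and has moments of all orders.

### 2.2 Exact rate of convergence of the empirical measure

We say that a statement holds *for admissible $\kappa$* if it holds for every $\kappa>0$ in case (H2)(a), and for every $\kappa>0$ outside a set of Hausdorff dimension zero in case (H2)(b). Put
$$c_*=\frac2{\sqrt{p(1+\gamma)}}.$$

**Theorem 2.1** *Assume (H1)–(H3). For admissible $\kappa$, and for all $x\in\mathbb H$ and $p\in[1,\infty)$,*
$$\lim_{T\to\infty}\frac{\log W_p(L_T,\mu)}{\sqrt{\log T\log\log T}}=-c_*\quad\text{a.s.},\qquad\lim_{T\to\infty}\frac{\log\mathbb EW_p(L_T,\mu)}{\sqrt{\log T\log\log T}}=-c_*.$$
*The two upper bounds $\limsup\le-c_*$ require only (H1) and (H2), and hold for every $\kappa>0$.*

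On this scale, optimally chosen points approximate $\mu$ no better than the trajectory does.

**Corollary 2.2** *Assume (H1)–(H3). For admissible $\kappa$ and all $p\in[1,\infty)$,*
$$\inf\{W_p(\nu,\mu):\ \#\operatorname{supp}\nu\le n\}=\exp\big\{-(c_*+o(1))\sqrt{\log n\log\log n}\big\}.$$

**Remark 2.3** The limit does not depend on $C_1$, $g$ or the jump rate. For $p=1$ it equals $-\sqrt2$ for uniformly distributed jumps and, for admissible $\kappa$, $-2$ for jumps $\pm1$. We do not know whether the exceptional set in case (b) can be non-empty.

*Proof of Theorem 2.1 and Corollary 2.2.* We use two statements, proved in Sections 2.3 and 2.4.

**(C1)** Assume (H1) and (H2), and let $0<c_0<c_*$. There is $\delta>0$ such that for all large $r$ there is a set $\mathcal N\subset B(0,Cr)$ with $0\in\mathcal N$, $\#\mathcal N\le e^{(1-\delta)r}$ and
$$\big(\mathbb E\operatorname{dist}(X_s,\mathcal N)^p\big)^{1/p}\le e^{-c_0\sqrt{r\log r}}$$
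for all $s\ge2$ and all initial conditions. In particular this bound holds for $X^*$.

**(C2)** Assume (H1)–(H3). For admissible $\kappa$ there are probability measures $\nu_k$ on $\mathbb H$ such that, as $k\to\infty$,
$$\mu\ge e^{-(2+o(1))k\log k}\,\nu_k,\qquad\sup_z\nu_k(B(z,\varepsilon))\le e^{o(k^2\log k)}\varepsilon^{(1+\gamma-o(1))k}\quad(0<\varepsilon\le1).$$
The error terms do not depend on $\varepsilon$.

Throughout the proof, $r=\log T$.

*Step 1. The upper bound.* Take $\mathcal N$ from (C1) and write $d(z)=\operatorname{dist}(z,\mathcal N)$. For $\zeta\in\mathcal N$ put
$$\psi_\zeta(z)=\big(T^{-1}+d(z)-\|z-\zeta\|\big)^+,\qquad\phi_\zeta=\psi_\zeta\Big/\sum_{\zeta'}\psi_{\zeta'}.$$
Each $\psi_\zeta$ is $2$-Lipschitz and $\sum_\zeta\psi_\zeta\ge1/T$. Hence $\sum_\zeta|\phi_\zeta(z)-\phi_\zeta(z')|\le4T^2\|z-z'\|$. Let
$$\Xi_u=\sum_\zeta\Big|\int_0^u\big(\phi_\zeta(X_s)-\mu(\phi_\zeta)\big)ds\Big|.$$
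Sending $z$ to $\zeta$ with probability $\phi_\zeta(z)$ moves it by at most $d(z)+1/T$. So for $T\le u\le2T$,
$$W_p(L_u,\mu)\le\Big(\frac1T\int_0^{2T}d(X_s)^pds\Big)^{1/p}+\mu(d^p)^{1/p}+\frac2T+Cr\Big(\frac{\Xi_u}T\Big)^{1/p}.\tag{2.5}$$

By (2.2),
$$\sum_\zeta\big|\mathbb E[\phi_\zeta(X_{s+t})\mid X_s]-\mu(\phi_\zeta)\big|\le\min\{2,\ CT^2e^{-a_1t}(1+\|X_s\|)\}.$$
Since $\sup_s\mathbb E\|X_s\|<\infty$, the second moments of the terms of $\Xi_u$ add up to at most $CT\log T$. The Cauchy–Schwarz inequality gives $\mathbb E\,\Xi_u\le CT^{1-\delta/3}$. The function $u\mapsto\Xi_u$ is $2$-Lipschitz, so a grid of mesh $T^{1-\delta/6}$ yields $\mathbb E\sup_{T\le u\le2T}\Xi_u\le CT^{1-\delta/6}$.

Now (2.5) and (C1) give
$$\mathbb E\sup_{T\le u\le2T}W_p(L_u,\mu)\le Ce^{-c_0\sqrt{r\log r}}.$$
This proves the upper bound in mean. The almost sure bound follows from Markov's inequality and the Borel–Cantelli lemma along $T=2^n$.

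*Step 2. A criterion for the lower bound.* As in [17, Section 3], we sample the trajectory and use small ball estimates. Put $\eta=e^{-r^{2/3}}$ and $\mathcal M=\{X_{i\eta^2}:0\le i\le T\eta^{-2}\}$. Almost surely, for large $T$, we have $N(0,T]\le2|\vartheta|T$ and $\sup_{s\le T}\|X_s\|\le r$. The second bound follows from (2.3), since $\max_{n\le T}N(n,n+2]=o(\log T)$.

If $\eta\le s\le T$ and $N(s-\eta,s]=0$, then $\operatorname{dist}(X_s,\mathcal M)\le2r\eta$ by (2.2). Therefore
$$L_T\big(\operatorname{dist}(\cdot,\mathcal M)>2r\eta\big)\le C\eta.$$

Fix $\delta>0$. Suppose that a probability measure $\nu$ and numbers $q,\varepsilon\ge e^{-r^{3/5}}$ satisfy
$$\mu\ge q\nu,\qquad\sup_z\nu(B(z,2\varepsilon))\le T^{-1-\delta}.\tag{2.6}$$
Since $\#\mathcal M=T^{1+o(1)}$, for large $T$ we have $\mu(\operatorname{dist}(\cdot,\mathcal M)>2\varepsilon)\ge q/2$. On the other hand, $L_T(\operatorname{dist}(\cdot,\mathcal M)>\varepsilon)\le q/4$. Thus, almost surely for large $T$, (2.6) implies
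$$W_p(L_T,\mu)^p\ge q\varepsilon^p/4.\tag{2.7}$$

*Step 3. The lower bound.* In (C2) choose
$$k=\Big\lceil\sqrt{\frac{pr}{(1+\gamma)\log r}}\Big\rceil,\qquad2\varepsilon=\exp\Big\{-\frac{(1+2\delta)r}{(1+\gamma)k}\Big\}.$$
Then $k^2\log k=O(r)$, so (2.6) holds for large $T$ with $\nu=\nu_k$ and $q=e^{-(1+o(1))k\log r}$. By (2.7),
$$-p\log W_p(L_T,\mu)\le(2+2\delta+o(1))\sqrt{\frac{p\,r\log r}{1+\gamma}}\quad\text{a.s.}$$
Letting $\delta\to0$ gives the almost sure lower bound, which implies the one in mean.

For the corollary take $T=n$. The upper bound is (C1). The lower bound follows from Steps 2 and 3, with $\mathcal M$ the support of the approximating measure. □

### 2.3 Covering estimates

The first lemma bounds how much a state remembers of the time before a short window. It iterates the squeezing property familiar from the theory of attractors [4].

**Lemma 2.4** *Let $0<t\le1$, let $\ell\ge2$ be an integer, and fix the times and sizes of $j$ jumps in $(0,t]$. The set of the corresponding states $X_t$, as $X_0$ ranges over $\mathbb H$, can be covered by $\exp\{C(\ell^{3/2}t^{-1/2}+j)\}$ sets of diameter at most $C2^{-\ell}(\sqrt{\ell/t}+j)$.*

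*Proof.* Put $h=t/\ell$ and $B_i=h^{-1/2}+N((i-1)h,(i+1)h]$ for $1\le i<\ell$. By (2.3), the states at time $h$ form a set of diameter at most $C(h^{-1/2}+j)$. Also by (2.3), all trajectories are bounded by $CB_i$ in $L^\infty$ on $[ih,(i+1)h]$.

On this interval the difference $U=X-X'$ of two trajectories solves $U'=AU-VU$, with
$$0\le V=X^2+XX'+X'^2\le CB_i^2.$$
So $\|U\|$ is non-increasing, and Duhamel's formula gives
$$\|(I-P_n)U_{(i+1)h}\|\le\big(e^{-a_nh}+CB_i^2/a_n\big)\|U_{ih}\|\le\tfrac14\|U_{ih}\|$$
for $n=\lceil C'B_i\rceil$, if the constant $C'$ is large enough.

A subset of $\mathbb R^n$ of diameter at most $\rho$ splits into $17^n$ sets of diameter at most $\rho/4$. Hence a set of states of diameter at most $\rho$ at time $ih$ is carried into at most $e^{CB_i}$ sets of diameter at most $\rho/2$. We iterate this and use $\sum_iB_i\le\ell h^{-1/2}+2j$. □

**Lemma 2.5** *Let $0<t\le1$ and $1\le j\le r$. Let $X,X'$ be trajectories with the same initial state $x$, $\|x\|_\infty\le r$, whose jumps in $(0,t]$ are $(t-\tau_i,v_i)_{i\le j}$ and $(t-\tau_i',v_i')_{i\le j}$. Then*
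$$\|X_t-X'_t\|\le Cr^2\sum_{i\le j}\big(|v_i-v_i'|+|\tau_i^{\theta/2}-\tau_i'^{\,\theta/2}|\big).$$

*Proof.* With $V$ as above, (2.3) gives $0\le V\le Cr^2$. The propagator $R(t,s)$ of $U'=AU-VU$ is a contraction on $\mathbb H$, and
$$X_t-X_t'=\kappa\sum_i\big(v_iR(t,t-\tau_i)g-v_i'R(t,t-\tau_i')g\big).$$
Moreover,
$$R(t,t-\tau)g=S(\tau)g-\int_0^\tau R(t,t-s)V_{t-s}S(\tau-s)g\,ds.$$
Let $0\le\tau'<\tau\le t$. Since $\|AS(s)g\|\le Cs^{\theta/2-1}$, we have $\|S(\tau)g-S(\tau')g\|\le C(\tau^{\theta/2}-\tau'^{\,\theta/2})$. The integrals for $\tau$ and $\tau'$ therefore differ by at most
$$Cr^2\Big(\tau-\tau'+\int_0^{\tau'}\big[(\tau-s)^{\theta/2}-(\tau'-s)^{\theta/2}\big]ds\Big)\le Cr^2(\tau-\tau').$$
Finally, $\tau-\tau'\le\frac2\theta(\tau^{\theta/2}-\tau'^{\,\theta/2})$. □

*Proof of (C1).* Choose $\delta>0$ with $(1-3\delta)c_*>c_0$. Put
$$t=r^{-1/2+\delta},\qquad\ell=\lceil\sqrt r\log r\rceil,\qquad\varepsilon_0=0,\qquad\varepsilon_j=\exp\Big\{-\frac{(1-2\delta)r}{(1+\gamma)j}\Big\}\quad(1\le j\le\sqrt r).$$
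By (H2), the set $[0,t)\times\operatorname{supp}\vartheta$ has an $\varepsilon_j$-net with at most $C\varepsilon_j^{-1-\gamma}$ points for the metric of Lemma 2.5. This net gives at most $C^je^{(1-2\delta)r}$ sequences of $j$ jumps.

For each such sequence, and for the empty one, consider the states at time $t$ reached from $\{\|x\|_\infty\le r\}$. They lie in $B(0,Cr)$. Since $\ell^{3/2}t^{-1/2}=o(r)$, Lemma 2.4 shows that they have a $Cr2^{-\ell}$-net with $e^{o(r)}$ points. Let $\mathcal N$ consist of $0$ and all these nets. Then $\#\mathcal N\le e^{(1-\delta)r}$ for large $r$.

Let $s\ge2$. By (2.3), $\operatorname{dist}(X_s,\mathcal N)\le C(1+N(s-2,s])$. So the event $\{N(s-2,s]>\sqrt r\}$ contributes at most $e^{-c\sqrt r\log r}$ to the $p$-th moment. Outside this event $\|X_{s-t}\|_\infty\le r$, and Lemma 2.5 gives
$$\operatorname{dist}(X_s,\mathcal N)\le Cr^3(\varepsilon_j+2^{-\ell}),\qquad j=N(s-t,s].$$
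The term $2^{-\ell}$ is negligible. So is $\varepsilon_j$ for $j\le r^{1/2-\delta}$, because then $\varepsilon_j\le e^{-cr^{1/2+\delta}}$.

For $r^{1/2-\delta}<j\le\sqrt r$ and large $r$,
$$\mathbb P(N(s-t,s]=j)\le(e|\vartheta|t/j)^j\le e^{-(1-3\delta)j\log r}.$$
Consequently
$$\mathbb P(N(s-t,s]=j)\,\varepsilon_j^p\le\exp\Big\{-(1-3\delta)\Big(j\log r+\frac{pr}{(1+\gamma)j}\Big)\Big\}\le e^{-(1-3\delta)pc_*\sqrt{r\log r}}.$$
Summing over $j$ proves (C1). □

### 2.4 Small ball estimates

By (H2) we can fix a symmetric probability measure $m$, supported away from $0$, such that
$$m\le C\vartheta,\qquad m([v,v+s])\le Cs^\gamma\quad(v\in\mathbb R,\ s>0).\tag{2.8}$$
If $\gamma=0$ we take $m=\frac12(\delta_a+\delta_{-a})$, where $a$ is an atom of $\vartheta$. In case (a) we take $m$ uniform on $J\cup(-J)$, where $J\subset(0,1)$ is a compact interval in the interior of an interval as in (H2)(a).

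The exceptional sets of $\kappa$ found below depend only on $C_1$, $g$ and $m$. **In case (a) they can be ignored.** Indeed, given $\kappa$, choose a non-exceptional $\kappa'$ slightly larger than $\kappa$. Equation (2.1) is unchanged if we replace $\kappa$ by $\kappa'$ and $\vartheta$ by its image under $v\mapsto\kappa v/\kappa'$. For $\kappa'$ close enough to $\kappa$, (2.8) still holds with the same $m$.

A burst of $k$ jumps is described by $y=(v,w)\in\mathbb R^k\times(0,\infty)^k$, where $w_i$ is the waiting time after the $i$-th jump. Its final state is
$$\Psi(\kappa,y,x)=u_k,\qquad u_0=x,\quad u_i=\Phi_{w_i}(u_{i-1}+\kappa v_ig).$$
For $k^{-5}\le h\le k^{-2}$ put
$$Q_{k,h}=\Big\{(v,w)\in[-1,1]^k\times[h,2h]^k:\ \max_i|v_1+\dots+v_i|\le(k^2h)^{-1/2}\Big\}.$$
Let $\mathbf m_{k,h}$ be the product of $m^{\otimes k}$ and the uniform law on $[h,2h]^k$.

**Lemma 2.6** *For all large $k$, all $h\in[k^{-5},k^{-2}]$ and all $y_0\in Q_{k,h}$, the map $\Psi$ has a holomorphic extension, with values in complex $L^\infty$, to*
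$$|\kappa|<k^{1/4},\qquad|y-y_0|_\infty<k^{-7},\qquad\|x\|_\infty<1.$$
*On this set $\|\Psi\|_\infty\le k^2$.*

*Proof.* The constants in this proof depend only on $C_1$ and $g$. Let $\Sigma=\{0<|z|<1,\ |\arg z|<\pi/4\}$. By the method of images, $S(z)$ is a holomorphic family of operators on $L^\infty$ for $z\in\Sigma$, with $\|S(z)\|\le C$ and $\|S'(z)\|\le C/|z|$. For $z\in\Sigma$ and $|z|\|u\|_\infty^2<c$, Picard iteration solves
$$U(s)=S(sz)u-z\int_0^sS((s-s')z)U(s')^3ds',\qquad0<s\le1.$$
The value $U(1)$ extends $\Phi_zu$ holomorphically, and
$$\|\Phi_zu-S(z)u\|_\infty\le C|z|\|u\|_\infty^3.\tag{2.9}$$

Put $B=(k^2h)^{-1/2}\in[1,k^{3/2}]$. The states of the linear equation are
$$\bar u_i=S(w_1+\dots+w_i)x+\kappa\sum_{l\le i}v_lS(w_l+\dots+w_i)g.$$
At $y=y_0$, summation by parts bounds the last sum in $L^\infty$ by $CB(1+\int_h^{2kh}ds/s)\le CB\log k$. Moving $y$ by less than $k^{-7}$ changes each of its terms by at most $Ck^{-7}/h\le Ck^{-2}$. Thus all the $\bar u_i$ and $\bar u_{i-1}+\kappa v_ig$ are bounded by $M=CBk^{1/4}\log k$.

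We have $khM^2\le Ck^{-1/2}\log^2k\to0$, and
$$u_i-\bar u_i=\sum_{l\le i}S(w_{l+1}+\dots+w_i)\,[\Phi_{w_l}-S(w_l)](u_{l-1}+\kappa v_lg).$$
By induction and (2.9), each $u_i$ is well defined and $\|u_i-\bar u_i\|_\infty\le CkhM^3\le M$. Finally, $2M\le k^2$. □

By a *minor* we mean a function
$$D(\kappa,y)=\det\Big(\frac{\partial}{\partial y_i}\langle\Psi(\kappa,y,0),e_j\rangle\Big)_{j\in\mathcal J,\ i\in I},$$
where $I$ is a set of coordinates of $y$ and $\mathcal J$ is a set of positive integers of the same size. Its *weight* is the number of $w$-coordinates in $I$ plus $\gamma$ times the number of $v$-coordinates. A lower bound on a minor gives a small ball estimate.

**Lemma 2.7** *Fix $\kappa>0$. Let $k$ be large, $H\ge k^2$ and $b\ge k$. Suppose that a minor of weight $\sigma$ satisfies $|D(\kappa,\cdot)|\ge e^{-H}$ on a Borel set $G\subset Q_{k,h}$ with $\mathbf m_{k,h}(G)\ge4^{-k}$. Then there is a probability measure $\nu$ such that*
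$$\mu\ge h^ke^{-Cb}\nu,\qquad\sup_z\nu(B(z,\varepsilon))\le e^{Ckb}\varepsilon^{\sigma-2H/b}\quad(0<\varepsilon\le1).$$
*The constant $C$ does not depend on $k,h,H,b$ or the minor.*

*Proof.* Consider the last $k$ jumps before time $0$. Then $X_0^*=\Psi(\kappa,y,x)$, where $x$ is the state just before the first of them. The $v_i$ have law $\vartheta/|\vartheta|$ and the $w_i$ are exponential with rate $|\vartheta|$. These variables and $x$ are all independent.

By (2.8), the law of $y$ dominates $(ch)^k\mathbf m_{k,h}$. The burst is preceded by one more exponential waiting time, so (2.4) gives $\mathbb P(\|x\|_\infty\le e^{-2b})\ge e^{-Cb}$. Let $\nu$ be the law of $\Psi(\kappa,y,x)$ when $y\sim\mathbf m_{k,h}(\cdot\mid G)$ and $x$ is independent of $y$ and conditioned on $\|x\|_\infty\le e^{-2b}$. Then $\mu\ge h^ke^{-Cb}\nu$.

Fix such an $x$, and cover $G$ by $e^{Ckb}$ cubes of side $e^{-2b}$. Let $\mathcal C$ be one of them and let $y_0\in\mathcal C\cap G$. Let $\mathsf J$ be the matrix of the minor at $(\kappa,y_0,0)$. By Lemma 2.6 and Cauchy's estimates, its columns have norm at most $k^C$. For $y\in\mathcal C$, the corresponding matrix at $(\kappa,y,x)$ differs from $\mathsf J$ by at most $k^Ce^{-2b}$ as an operator from $\ell^\infty$ to $\ell^2$.

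As long as some column of $\mathsf J$ is at distance less than $e^{-b}$ from the span of the other remaining columns, delete it. Each deletion multiplies the volume spanned by the columns by more than $e^b$. This volume starts at $e^{-H}$ or more, and never exceeds $k^{2Ck}\le e^H$. So at most $2H/b$ columns are deleted.

Let $I'$ index the remaining columns. Then $|\mathsf J\eta|\ge e^{-b}|\eta|_\infty$ for $\eta$ supported on $I'$. Hence, if $y,y'\in\mathcal C$ differ only in the coordinates $I'$,
$$\|\Psi(\kappa,y,x)-\Psi(\kappa,y',x)\|\ge\tfrac12e^{-b}|y-y'|_\infty.$$
So, once the other coordinates are fixed, the set $\{y\in\mathcal C:\Psi(\kappa,y,x)\in B(z,\varepsilon)\}$ lies in a cube of side $4e^b\varepsilon$.

An interval of this length has probability at most $e^{2b}\varepsilon^\gamma$ for a $v$-coordinate, and at most $e^{2b}\varepsilon$ for a $w$-coordinate. By Fubini's theorem, the set has $\mathbf m_{k,h}$-measure at most $e^{4kb}\varepsilon^{\sigma-2H/b}$. We sum over the cubes, divide by $\mathbf m_{k,h}(G)$ and integrate in $x$. □

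The minors can be computed only to leading order at $\kappa=0$. To pass to other values we use a form of the classical minimum modulus estimate, cf. [11].

**Lemma 2.8** *Let $\rho\ge2$ and $\beta\ge1$. Let $\varphi$ be holomorphic on $|z|<\rho^2$, with $|\varphi|\le1$ and $|\varphi(0)|\ge e^{-H}$. Then $\varphi$ has at most $H/\log\rho$ zeros in $|z|<\rho$. If $|z|\le\rho/2$ and $z$ is at distance at least $\rho^{-\beta}$ from these zeros, then $|\varphi(z)|\ge e^{-(\beta+5)H}$.*

*Proof.* The first claim is Jensen's formula. Divide $\varphi$ by the Blaschke product of these zeros $z_i$ for the disc $|z|<\rho$. At the point $z$, each factor has modulus at least $|z-z_i|/(2\rho)\ge\rho^{-\beta-2}$. So the product has modulus at least $e^{-(\beta+2)H}$. The quotient has no zeros in the disc, is bounded by $1$, and has modulus at least $e^{-H}$ at $0$. By Harnack's inequality its modulus at $z$ is at least $e^{-3H}$. □

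**Lemma 2.9** *For each large $k$, let $\pi_k$ be a probability measure on some $Q_{k,h_k}$, let $D_k$ be a minor, and let $k^2\le H_k\le k^3$. Suppose that $D_k=\kappa^{d_k}\widetilde D_k$, where $0\le d_k\le k^2$ and $\widetilde D_k$ is holomorphic. Suppose also that $|\widetilde D_k(0,y)|\ge e^{-H_k}$ for $\pi_k$-a.e. $y$. Then for every $\kappa>0$ outside a set of Hausdorff dimension zero there is $C$ such that*
$$\pi_k\big(|D_k(\kappa,\cdot)|\ge e^{-CH_k}\big)\ge\tfrac12\quad\text{for all large }k.$$

*Proof.* By Lemma 2.6 and Cauchy's estimates, $|D_k|\le e^{Ck\log k}\le e^{H_k}$ for $|\kappa|<k^{1/4}$. By the maximum principle the same bound holds for $\widetilde D_k$. Apply Lemma 2.8 to $e^{-H_k}\widetilde D_k(\cdot,y)$, with $\rho=k^{1/8}$ and $H=2H_k$. For large $k$ there are at most $k^3$ zeros in $|z|<\rho$.

For an integer $\beta\ge1$, let $E_{k,\beta}$ be the set of $\kappa>0$ for which, with $\pi_k$-probability greater than $\frac12$, one of these zeros is at distance less than $k^{-\beta}$ from $\kappa$. Counting the expected number of zeros shows that a $2k^{-\beta}$-separated subset of $E_{k,\beta}$ has at most $2k^3$ points. So $E_{k,\beta}$ is covered by $2k^3$ intervals of length $4k^{-\beta}$, and $\limsup_kE_{k,\beta}$ has Hausdorff dimension at most $4/\beta$.

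The set $E=\bigcap_\beta\limsup_kE_{k,\beta}$ therefore has dimension zero. If $\kappa\notin E$, there is $\beta$ such that $\kappa\notin E_{k,\beta}$ for all large $k$. Lemma 2.8, with exponent $8\beta$, then gives $|\widetilde D_k(\kappa,y)|\ge e^{-CH_k}$ with probability at least $\frac12$. Finally, $\kappa^{d_k}\ge e^{-CH_k}$. □

*Proof of (C2).* Take $h=k^{-2}$. For any values of $|v_1|,\dots,|v_k|$ in $[0,1]$, some choice of signs keeps all partial sums in $[-1,1]$. Since $m$ is symmetric, $\mathbf m_{k,h}(Q_{k,h})\ge2^{-k}$. Let $\pi_k=\mathbf m_{k,h}(\cdot\mid Q_{k,h})$.

Let $D_k$ be the minor formed with all $n=2k$ coordinates and the modes $j_1,\dots,j_n$ of (H3). Its weight is $(1+\gamma)k$. Put $\tau_i=w_i+\dots+w_k$ and $\alpha_l=a_{j_l}$. We have
$$\Psi(\kappa,y,0)=\kappa\sum_iv_iS(\tau_i)g+O(\kappa^3),$$
and the map $w\mapsto\tau$ has determinant $1$. Hence $D_k=\kappa^n\widetilde D_k$, with
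$$|\widetilde D_k(0,y)|=\Gamma\prod_{l\le n}|\langle g,e_{j_l}\rangle|\prod_{i\le k}|v_i|,\qquad\Gamma=\Big|\det\big[e^{-\alpha_l\tau_i},\ \alpha_le^{-\alpha_l\tau_i}\big]_{l\le n,\ i\le k}\Big|.\tag{2.10}$$

Write $\mathcal V(\alpha)=\prod_{l'<l}|\alpha_l-\alpha_{l'}|$. The Harish-Chandra–Itzykson–Zuber formula [7, 8] states that, for $\alpha,t\in\mathbb R^n$,
$$|\det(e^{-\alpha_lt_i})|=\frac{\mathcal V(\alpha)\mathcal V(t)}{\prod_{l<n}l!}\int_{U(n)}e^{-\operatorname{tr}(\operatorname{diag}(\alpha)\,U\operatorname{diag}(t)\,U^*)}dU,$$
where $dU$ is the Haar probability measure. Take $t=(\tau_1,\tau_1+s,\dots,\tau_k,\tau_k+s)$, divide by $s^k$ and let $s\downarrow0$. This gives
$$\Gamma\ge\frac{\mathcal V(\alpha)}{\prod_{l<n}l!}\,\mathcal V(\tau)^4\,e^{-n\alpha_n\tau_1}.$$

For $l'<l$ we have $\alpha_l-\alpha_{l'}\ge(l-l')l$. Also $|\tau_i-\tau_{i'}|\ge|i-i'|k^{-2}$. Therefore
$$\log\frac{\mathcal V(\alpha)}{\prod_{l<n}l!}\ge\sum_{l\le2k}(l-1)\log l=2k^2\log k+O(k^2),$$
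$$4\log\mathcal V(\tau)\ge4\sum_{d<k}(k-d)\log\frac d{k^2}=-2k^2\log k+O(k^2).$$
The leading terms cancel. Since $\alpha_n=O(k^2)$ and $\tau_1\le2/k$, we obtain $\Gamma\ge e^{-Ck^2}$.

By (2.10) and (H3), Lemma 2.9 applies with some $H_k=o(k^2\log k)$. For non-exceptional $\kappa$ it gives a set $G\subset Q_{k,h}$, with $\mathbf m_{k,h}(G)\ge2^{-k-1}$, on which $|D_k(\kappa,\cdot)|\ge e^{-CH_k}$. Apply Lemma 2.7 with $b=\sqrt{H_k\log k}$. Then $b=o(k\log k)$, $H_k/b=o(k)$ and $h^k=e^{-2k\log k}$, which gives (C2). □

## 3 Convergence rate for SPDE with jump noise on finitely many modes

We keep the notation of Section 2 and replace (H3) by the following condition.

**(H4)** $g=\sum_{j\le K}g_je_j$, with $g_K\ne0$.

**Theorem 3.1** *Assume (H1), (H2) and (H4). For admissible $\kappa$, and for all $x\in\mathbb H$ and $p\in[1,\infty)$, there is a constant $C<\infty$ such that, almost surely,*
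$$-C\le\liminf_{T\to\infty}\frac{\log W_p(L_T,\mu)}{\sqrt{\log T\log\log T}}\le\limsup_{T\to\infty}\frac{\log W_p(L_T,\mu)}{\sqrt{\log T\log\log T}}\le-c_*.$$
*The same inequalities hold with $\mathbb EW_p(L_T,\mu)$ in place of $W_p(L_T,\mu)$.*

**Remark 3.2** Without the cubic term, $\mu$ would be carried by the span of $e_1,\dots,e_K$. The loss of every power rate is thus caused by the nonlinearity. That a polynomial nonlinearity spreads noise to new modes is well known from hypoellipticity theory [6]. Here we need a bound that is explicit in the number of modes. We do not identify the exact constant under (H4).

*Proof of Theorem 3.1.* The upper bound is part of Theorem 2.1. For the lower bound we use Proposition 3.5 below. It provides $h\in[k^{-4}/2,k^{-4}]$, a minor of weight $n=\lfloor k/6\rfloor$, and a set of $\mathbf m_{k,h}$-measure at least $2^{-k-2}$ on which $|\widetilde D(0,\cdot)|\ge e^{-Ck^2\log k}$. For such $h$, the constraint on partial sums in $Q_{k,h}$ is automatically satisfied.

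Apply Lemma 2.9, with $\pi_k$ the law $\mathbf m_{k,h}$ conditioned on this set. Then apply Lemma 2.7 with $H=Ck^2\log k$ and $b=4H/n$. For admissible $\kappa$ we obtain probability measures $\nu_k$ with
$$\mu\ge e^{-Ck\log k}\nu_k,\qquad\sup_z\nu_k(B(z,\varepsilon))\le e^{Ck^2\log k}\varepsilon^{n/2}.$$
Take $r=\log T$, $k=\lceil\sqrt{r/\log r}\,\rceil$ and $\varepsilon=e^{-C'\sqrt{r\log r}}$, with $C'$ large. Then (2.6) holds with $q=e^{-C\sqrt{r\log r}}$, and (2.7) gives the result. □

We first consider the equation without its linear part. The flow of $u'=-u^3$ is
$$\varphi_w(u)=u(1+2wu^2)^{-1/2}=\sum_{j\ge0}\binom{2j}{j}\Big(-\frac w2\Big)^ju^{2j+1}.$$
Define formal power series in $z$ by $U_0=0$ and $U_i=\varphi_{w_i}(U_{i-1}+v_iz)$, and write
$$U_k=\sum_{l\ge0}q_l(v,w)z^{2l+1}.$$
The polynomial $q_l$ is homogeneous of degree $2l+1$ in $v$ and of degree $l$ in $w$, and $2^lq_l$ has integer coefficients. Let $v^*\in\mathbb R^k$ repeat the pattern $(1,1,1,-1,-1,-1)$, and let $n=\lfloor k/6\rfloor$.

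**Lemma 3.3** *The map $w\mapsto(q_1,\dots,q_n)(v^*,w)$ has rank $n$ at some point of $\mathbb R^k$.*

*Proof.* We follow Krener's accessibility argument [9]. Work modulo $z^{2n+3}$ and write $U_i=s_iz+Y_i$. Here $s_i=v_1^*+\dots+v_i^*$, and $Y_i$ lies in the space $\mathcal E$ spanned by $z^3,z^5,\dots,z^{2n+1}$. The point $Y_i$ is obtained from $Y_{i-1}$ by following, for time $w_i$, the vector field
$$Z_s(Y)=-(sz+Y)^3,\qquad s=s_i.$$
In each block of six indices, $s_i$ takes all the values $0,1,2,3$.

The fields $Z_0,\dots,Z_3$ span the coefficients of the cubic polynomial $s\mapsto Z_s$. Up to constant factors, these include the constant field $z^3$ and the linear field $z^2Y$. Iterated brackets of these two give the constant fields $z^5,\dots,z^{2n+1}$. So $Z_0,\dots,Z_3$ cannot all be everywhere tangent to a submanifold of $\mathcal E$ of dimension less than $n$.

Let $0\le l<n$. Suppose that the map has rank at least $l$ in the first $6l$ waiting times, at a point where the later waiting times vanish. Then $l$ of these variables locally parametrize an $l$-dimensional submanifold. At some point of it, some $Z_s$ is not tangent. Choose $i$ in the next block with $s_i=s$. The derivative in $w_i$ at that point is $Z_s$, so the rank in the first $6(l+1)$ variables is at least $l+1$. The lemma follows by induction. □

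The next lemma is a quantitative form of the Schwartz–Zippel argument [16].

**Lemma 3.4** *Let $\Pi\neq0$ be a polynomial of degree at most $d$ with integer coefficients, and let $0<\eta\le1$. Let $y_1,y_2,\dots$ be independent real random variables, each giving probability at most $\varepsilon$ to every interval of length $2\eta$. Then $\mathbb P(|\Pi(y)|<\eta^d)\le d\varepsilon$.*

*Proof.* We use induction on the number of variables; the claim is clear for constants. Let $d_1$ be the degree of $\Pi$ in $y_1$, and let $\Pi_1$ be the coefficient of $y_1^{d_1}$. Then $|\Pi_1|\ge\eta^{d-d_1}$, except with probability at most $(d-d_1)\varepsilon$. Given the other variables, with $\Pi_1\neq0$, the variable $y_1$ is at distance at least $\eta$ from all $d_1$ roots, except with probability at most $d_1\varepsilon$. □

**Proposition 3.5** *Assume (H1), (H2) and (H4). For all large $k$ there are $h\in[k^{-4}/2,k^{-4}]$ and a minor $D$ of weight $n=\lfloor k/6\rfloor$ such that $D=\kappa^{n^2+2n}\widetilde D$, with $\widetilde D$ holomorphic, and*
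$$\mathbf m_{k,h}\big(|\widetilde D(0,\cdot)|\ge e^{-Ck^2\log k}\big)\ge2^{-k-2}.$$
*These choices depend only on $k$, $C_1$, $g$ and $m$.*

*Proof.* *Step 1. The equation without its linear part.* By Lemma 3.3 there is a set $I$ of $n$ indices such that
$$\Pi(v,w)=\det(\partial q_l/\partial w_i)_{1\le l\le n,\ i\in I}$$
satisfies $\Pi(v^*,\cdot)\not\equiv0$. The polynomial $2^{k^2}\Pi$ has integer coefficients and degree at most $k^2$. Give $(v,w)$ the product of $m^{\otimes k}$ and the uniform law on $[1,2]^k$.

If $\gamma>0$, apply Lemma 3.4 in all the variables with $\eta=k^{-3/\gamma}$. If $\gamma=0$, restrict to the event $v=av^*$, which has probability $2^{-k}$. Then use homogeneity in $v$, and apply Lemma 3.4 in $w$ with $\eta=k^{-3}$. In both cases,
$$|\Pi(v,w)|\ge e^{-Ck^2\log k}\quad\text{with probability at least }2^{-k-1}.\tag{3.1}$$

*Step 2. Restoring the linear part.* For $s\in\mathbb C$ consider the triangular system
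$$c_l'=-s\,a_{(2l+1)K}\,c_l-\sum_{l_1+l_2+l_3=l-1}c_{l_1}c_{l_2}c_{l_3},\qquad0\le l\le n.\tag{3.2}$$
Start it from $0$. For $i=1,\dots,k$, add $v_i$ to $c_0$ and then run the system for time $w_i$. The final values $q_l(s;v,w)$ are entire functions. They satisfy
$$q_l(0;v,w)=q_l(v,w),\qquad q_l(1;v,hw)=h^lq_l(h;v,w).\tag{3.3}$$

Let $|s|\le k^{-3}$ and $|v_i|\le1$, and let the $w_i$ be complex with $|w_i|\le3$. Put $\mathcal U=\sum_l|c_l|k^{-4l-2}$. Along the path of integration, which has length at most $3k$, we have $\mathcal U'\le C\mathcal U/k+\mathcal U^3$. Each of the $k$ jumps raises $\mathcal U$ by at most $k^{-2}$. Gronwall's inequality, applied as long as $\mathcal U\le k^{-1/2}$, shows that $\mathcal U\le C/k$ throughout.

Thus $|q_l(s;v,w)|\le k^{4l+2}$ for large $k$. Define $\Pi(s;v,w)$ like $\Pi(v,w)$, with $q_l(s;\cdot)$ in place of $q_l$. By Cauchy's estimates, $|\Pi(s;v,w)|\le e^{Ck^2\log k}$ for $|s|\le k^{-3}$ and $w\in[1,2]^k$.

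For $(v,w)$ satisfying the bound in (3.1), apply Lemma 2.8 to the normalized function $z\mapsto\Pi(k^{-4}z;v,w)$, with $\rho=\sqrt k$, $H=Ck^2\log k$ and $\beta=6$. There are $O(k^2)$ zeros in $|z|<\rho$. So $|\Pi(k^{-4}z;v,w)|\ge e^{-Ck^2\log k}$ for all $z\in[\frac12,1]$ outside a set of measure $O(1/k)$. By Fubini's theorem there is a deterministic $h\in[k^{-4}/2,k^{-4}]$ such that
$$|\Pi(h;v,w)|\ge e^{-Ck^2\log k}\quad\text{with probability at least }2^{-k-2}.\tag{3.4}$$

*Step 3. Return to the equation.* Expand the trajectory of the burst, started from $0$, in powers of $\kappa$. The Picard iteration in Lemma 2.6 shows that the expansion converges for small $\kappa$. Only odd powers occur. A product of three sine polynomials is a sine polynomial, so by induction the coefficient of $\kappa^{2l+1}$ is a sine polynomial of degree at most $(2l+1)K$.

In this coefficient, the top frequency $e^{\mathrm i(2l+1)K\pi\xi}$ can arise only from products of top frequencies. Its amplitude is therefore $(g_K/(\mathrm i\sqrt2))^{2l+1}c_l$, where $(c_l)$ solves (3.2) with $s=1$. Hence
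$$\langle\Psi(\kappa,y,0),e_{(2l+1)K}\rangle=g_K(-g_K^2/2)^l\,q_l(1;y)\,\kappa^{2l+1}+O(\kappa^{2l+3}).$$
By Lemma 2.6 this expansion can be differentiated in $y$.

Let $D$ be the minor formed with the waiting times in $I$ and the modes $(2l+1)K$, $1\le l\le n$. Its weight is $n$, and $D=\kappa^{n^2+2n}\widetilde D$. By (3.3),
$$\widetilde D\big(0,(v,hw)\big)=\Pi(h;v,w)\prod_{l=1}^ng_K(-g_K^2/2)^lh^{l-1}.$$
The product has modulus at least $e^{-Ck^2\log k}$, and $(v,hw)$ has law $\mathbf m_{k,h}$. The proposition now follows from (3.4). □

## References

[1] Aurzada, F., Dereich, S., Scheutzow, M., Vormoor, C.: High resolution quantization and entropy coding of jump processes. *J. Complexity*, **25** (2009); arXiv:0712.0964

[2] Boissard, E., Le Gouic, T.: On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. Inst. Henri Poincaré Probab. Stat.*, **50** (2014)

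[3] Brezis, H.: *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973

[4] Eden, A., Foias, C., Nicolaenko, B., Temam, R.: *Exponential Attractors for Dissipative Evolution Equations*. Masson and Wiley, 1994

[5] Fournier, N., Guillin, A.: On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, **162** (2015)

[6] Hairer, M., Mattingly, J. C.: A theory of hypoellipticity and unique ergodicity for semilinear stochastic PDEs. *Electron. J. Probab.*, **16** (2011)

[7] Harish-Chandra: Differential operators on a semisimple Lie algebra. *Amer. J. Math.*, **79** (1957)

[8] Itzykson, C., Zuber, J.-B.: The planar approximation. II. *J. Math. Phys.*, **21** (1980)

[9] Krener, A. J.: A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, **12** (1974)

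[10] Lei, J.: Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli*, **26** (2020)

[11] Levin, B. Ya.: *Lectures on Entire Functions*. Amer. Math. Soc., 1996

[12] Luschgy, H., Pagès, G.: Functional quantization rate and mean regularity of processes with an application to Lévy processes. *Ann. Appl. Probab.*, **18** (2008); arXiv:math/0601774

[13] Ma, Y. T., Wang, R.: Transportation cost inequalities for stochastic reaction-diffusion equations with Lévy noises and non-Lipschitz reaction terms. *Acta Math. Sin. (Engl. Ser.)*, **36** (2020); arXiv:1911.02180

[14] Pagès, G., Panloup, F.: Convergence rate of the occupation measure of classes of ergodic processes toward their invariant distribution in mean Wasserstein distance. arXiv:2605.05986

[15] Schilling, R. L., Wu, B.: Exact rate of convergence for the empirical measure of a subordinated process in $p$-Wasserstein distance. arXiv:2509.26188

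[16] Schwartz, J. T.: Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, **27** (1980)

[17] Wang, F.-Y.: Convergence in Wasserstein distance for empirical measures of semilinear SPDEs. *Ann. Appl. Probab.*, **33** (2023); arXiv:2102.00361
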